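# How Much Can Group Structure Improve Factor Estimation? Exact Minimax Regret in Long Elliptical Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grouped factor analysis ends by estimating the factors with least squares. We determine how far this step can be improved when the idiosyncratic covariance is only known to have eigenvalues in $[c_2,c_1]$. The regret of an estimator is $N$ times its excess mean squared error for the common component, relative to an oracle that knows all parameters. Least squares has limiting worst-case regret $md$, where $d=(\sqrt{c_1}-\sqrt{c_2})^2$. We consider i.i.d. elliptical data with finite second moments, $m$ strong factors and $K=m+k$ groups of comparable sizes, with $m$ and $K$ fixed and known. Suppose the group loadings are at least $\zeta\to0$ apart and $T/N^2\to\infty$. Then the minimax regret converges to $d\min(k,m)$ if $\zeta\gg N^{-1/2}$, to $d\min(2k,m)$ if $N^{-1}\ll\zeta\ll N^{-1/2}$, and to $d\{m-(m-2k)_+^2/m\}$ if $\zeta\ll N^{-1}$. Thus the worst case of least squares can be improved exactly when $K<2m$ in the first regime, and exactly when $K<3m/2$ in the other two. The lower bounds hold for every $T$. The third upper bound rests on a sharp inequality for contractions within a given rank of a fixed matrix.

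## 1. Introduction

The approximate factor model of Chamberlain and Rothschild (1983) describes $N$ series over $T$ periods by a few common factors and weakly correlated errors. It is usually fitted by principal components (Bai, 2003). For heavy-tailed elliptical data, He et al. (2022) replaced the sample covariance by the spatial Kendall's tau matrix. Both methods obtain the factors from a cross-sectional least squares regression.

Least squares is inefficient when the errors are heteroskedastic or correlated. Feasible versions of generalized least squares (GLS) were developed by Breitung and Tenhofen (2011), Choi (2012), Bai and Li (2012), Bai and Liao (2013) and Li et al. (2018); see Barigozzi et al. (2026) for a recent comparison. These methods reach the GLS bound by restricting the error covariance, typically to be diagonal or sparse, or by assuming that a consistent estimate of it is available.

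Another line of work restricts the loadings. Tsai and Tsay (2010) imposed known constraints. Tu and Wang (2023) and He et al. (2024b) assumed that the loading vectors are equal within unknown groups. Our starting point is He et al. (2024a), who treat such groups in the elliptical model. They recover the groups, obtain a faster rate for the loadings, and re-estimate the factors by least squares. Chen et al. (2026) carry the programme to matrix data and derive the limit law of factors computed from block averages. To our knowledge, no lower bound is available for the factors or the common component in these grouped models.

This paper asks how much of the gap between least squares and GLS can be closed by the group structure alone. Write $k=K-m$ for the number of groups in excess of the number of factors, and $\zeta$ for the separation of the groups. Under Assumptions 1–3 below and $T/N^2\to\infty$, the limiting minimax regret is as follows, in units in which least squares has worst-case regret $m$.

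| Separation | Minimax regret | Smaller than $m$ if and only if |
|---|---|---|
| $\zeta\gg N^{-1/2}$ | $r_a=\min(k,m)$ | $K<2m$ |
| $N^{-1}\ll\zeta\ll N^{-1/2}$ | $r_b=\min(2k,m)$ | $K<3m/2$ |
| $\zeta\ll N^{-1}$ | $r_c=m-(m-2k)_+^2/m$ | $K<3m/2$ |

Our first contribution is the three lower bounds. They come from grouped models that give exactly the same law to the data, so they hold for every $T$. The middle row shows that a vanishing fraction of ambiguous memberships can double the regret.

Our second contribution is three explicit estimators that attain the bounds under finite second moments, with no sparsity condition. The third applies a non-monotone shrinkage to singular values. Its optimality follows from a sharp matrix inequality, Lemma A.3, which we believe to be new. We also check that long panels are needed: for Gaussian data with $T=o(N^2)$, no estimator improves on the worst case of least squares.

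Several ingredients are classical. Correcting an estimate with contrasts that contain no signal is the covariance adjustment of Rao (1967). The constant $d$ comes from Kantorovich-type bounds on the inefficiency of least squares (Shisha and Mond, 1967; Rao, 1985). Estimating by the centre of the set of compatible parameters is the principle of optimal recovery (Micchelli and Rivlin, 1977). Lower bounds for matrix decompositions based on non-identifiability appear in Agarwal et al. (2012).

Section 2 gives the model and the estimators, Section 3 the theory, Section 4 some examples and Section 5 a discussion. Lemmas and proofs are in Appendices A–C.

We close with notation. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the Loewner order. $A_i$ is the $i$th row of $A$, written as a column. $P_A$ is the orthogonal projection on a subspace $A$, or on the column space of a matrix $A$, and $A^\perp$ is the orthogonal complement of that space. The $e_j$ are coordinate vectors, $\mathbf 1_I$ is the indicator of $I$, and $x_+=\max(x,0)$. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the spectral norm. We write $a\ll b$ for $a/b\to0$. Limits are taken as $N\to\infty$. The constant $C$ may change from line to line and depends only on quantities held fixed.

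## 2. Models and Methodology

### 2.1 Model Setup

We observe
$$
y_t=\Lambda f_t+\epsilon_t\in\mathbb R^N,\qquad t=1,\dots,T,
$$
where $f_t\in\mathbb R^m$ and the vectors $(f_t,\epsilon_t)$ are i.i.d. and jointly elliptical, with covariance $\operatorname{diag}(I_m,\Sigma)$. The rows of $\Lambda$ take $K=m+k$ distinct values, which define the groups. Let $\mathcal S\subset\mathbb R^N$ be the $K$-dimensional space of vectors that are constant on each group. The target is the common component $\chi_t=\Lambda f_t$, which is free of rotational ambiguity.

Put $\theta=(\Lambda,\Sigma)$ and
$$
\Gamma=\Lambda\Lambda^\top+\Sigma,\qquad H=\Lambda\Lambda^\top\Gamma^{-1}=\Lambda(I+\Lambda^\top\Sigma^{-1}\Lambda)^{-1}\Lambda^\top\Sigma^{-1}.
$$
Conditional means of elliptical vectors are linear, so $\mathbb E(\chi_t\mid y_1,\dots,y_T)=Hy_t$. This is the best estimator when $\theta$ is known, and it agrees with GLS to first order. For an arbitrary estimator $\hat\chi$ based on the whole panel, define
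$$
\operatorname{Reg}(\hat\chi,\theta)=\frac1T\sum_{t=1}^T\mathbb E\|\hat\chi_t-\chi_t\|^2-\mathbb E\|Hy_1-\chi_1\|^2=\frac1T\sum_{t=1}^T\mathbb E\|\hat\chi_t-Hy_t\|^2. \tag{2.1}
$$
The first average is $N$ times the expected mean squared error, the criterion reported in the simulations of He et al. (2024a).

### 2.2 A robust pilot and a clustering algorithm

Split the periods into three folds $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of nearly equal sizes. On $\mathcal T_1$, compute the spatial Kendall's tau matrix $\widehat{\mathbf K}$, the average of $(y_t-y_{t'})(y_t-y_{t'})^\top/\|y_t-y_{t'}\|^2$ over pairs $t<t'$. Let $\widetilde P$ project on its leading $m$ eigenvectors. One step of the iteration of Tyler (1987) gives
$$
\widehat\Gamma\ \propto\ \sum_{t\in\mathcal T_2}\frac{y_ty_t^\top}{y_t^\top(I+N\widetilde P)^{-1}y_t}. \tag{2.2}
$$
We scale $\widehat\Gamma$ so that $\|\widehat\Gamma\|=N\|V\|$, where $V=\Lambda^\top\Lambda/N$. Let $\widehat U$ hold its leading $m$ orthonormal eigenvectors, and let $\widehat D$ be the diagonal matrix of their eigenvalues. Put $\widehat W=\widehat\Gamma^{-1/2}(I-\widehat U\widehat U^\top)$. For a subspace $\mathcal A\subset\mathbb R^N$, define
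$$
U(\mathcal A)=P_{\mathcal A}\widehat U(\widehat U^\top P_{\mathcal A}\widehat U)^{-1},\qquad \Phi(\mathcal A)=\widehat W\,U(\mathcal A)\,\widehat D .
$$
Note that $\widehat U^\top U(\mathcal A)=I_m$.

We cluster at two resolutions.

* **Cells.** Partition the rows of $\widehat U$ into $K$ nonempty cells by $K$-means. Any solution within a fixed factor of the optimal cost will do. Let $\widehat{\mathcal S}$ be the space of vectors constant on cells, and put $\bar U=U(\widehat{\mathcal S})$.
* **Blocks.** Link $i$ and $j$ when $\|\bar U_i-\bar U_j\|\le N^{-3/4}$. The connected components are called blocks. Let $\mathcal B$ be the space of vectors constant on blocks.

### 2.3 Estimation Procedure

Let $U$ be the basis of the true loading space with $\widehat U^\top U=I_m$, and put $\Phi=\widehat WU\widehat D$. Lemma A.2 shows that
$$
H\approx\widehat U\widehat U^\top+\widehat U\Phi^\top\widehat W .
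$$
The leading eigenspace is tilted away from the loading space by an angle of order at most $1/N$, and this tilt, magnified by $\widehat D$, is the GLS correction. Groups reveal part of the tilt, because $U$ is constant on groups and $\widehat U$ need not be.

The two ambiguous parts of $\Phi$ are described by
$$
\mathcal C=\widehat W(\widehat{\mathcal S}\cap\widehat U^\perp),\qquad \mathcal R=\operatorname{span}\{\widehat D(\bar U_i-\bar U_j): i,j\text{ in the same block}\}.
$$
Moving the group centres changes the columns of $\Phi$ along $\mathcal C$. Moving a few units between nearby groups changes its rows along $\mathcal R$.

Without separation we need a different device. Let $\alpha=(1-2k/m)_+$. For $\sigma>0$, let $\psi(\sigma)$ be the smaller root $x$ of
$$
(\sigma-x)(\sigma^{-1}-x)=(1-\alpha)^2, \tag{2.3}
$$
and put $\psi(0)=0$. This function peaks at $\psi(1)=\alpha$ and vanishes at $0$ and $\infty$. Let $\Psi(A)$ be the matrix obtained by applying $\psi$ to the singular values of $A$. With $d=(\sqrt{c_1}-\sqrt{c_2})^2$, $\kappa=N/\sqrt T+N^{-1/2}$ and $\varrho=\sqrt d+\sqrt\kappa$, define
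$$
\widehat\Phi_a=(I-P_{\mathcal C})\Phi(\widehat{\mathcal S}),\qquad \widehat\Phi_b=\widehat\Phi_a(I-P_{\mathcal R}),\qquad \widehat\Phi_c=\varrho\,\Psi\{\Phi(\mathcal B)/\varrho\}. \tag{2.4}
$$

> **The group-corrected estimators $\hat\chi^a,\hat\chi^b,\hat\chi^c$**
>
> **STEP 1.** Compute $\widehat\Gamma$ from $\mathcal T_1$ and $\mathcal T_2$.
>
> **STEP 2.** Form the cells and blocks, and take $\widehat\Phi$ to be the corresponding matrix in (2.4).
>
> **STEP 3.** Put $\widehat H=\widehat U\widehat U^\top+\widehat U\widehat\Phi^\top\widehat W$. If a required inverse does not exist, or if $\|\widehat H\|>N$, put $\widehat H=0$.
>
> **STEP 4.** Return $\hat\chi_t=\widehat Hy_t$ for $t\in\mathcal T_3$. Rotate the folds to cover all periods.

The estimators $\hat\chi^a$ and $\hat\chi^b$ do not depend on the scale of $\widehat\Gamma$, so they need only $m$ and $K$. The estimator $\hat\chi^c$ also uses $\|V\|$ and $d$.

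## 3. Asymptotic theory

Fix integers $K\ge m\ge1$, a positive definite $m\times m$ matrix $V$, and constants $0<c_2<c_1$ and $0<\tau\le K^{-2}$.

**Assumption 1.** $(f_t^\top,\epsilon_t^\top)^\top=\xi_t\operatorname{diag}(I_m,\Sigma^{1/2})\,g_t/\|g_t\|$. The $g_t$ are i.i.d. $\mathcal N(0,I_{m+N})$. The $\xi_t>0$ are i.i.d., independent of the $g_t$, and satisfy $\mathbb E\xi_t^2=m+N$.

**Assumption 2.** $\Lambda^\top\Lambda/N=V$ and $c_2I\preceq\Sigma\preceq c_1I$.

**Assumption 3.** The rows of $\Lambda$ take exactly $K$ values, each at least $\tau N$ times. Distinct values are at Euclidean distance at least $\zeta$.

These correspond to Assumptions 1–3 and 7(a) of He et al. (2024a), with the scale fixed through the second moment of $\xi_t$. The law of $\xi_t$ is otherwise arbitrary and may depend on $N$. Throughout, $\zeta=\zeta_N\ge0$ tends to zero. It is only a lower bound, so well-separated groups are included.

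Let $\Theta(\zeta)$ be the set of $\theta$ satisfying Assumptions 2 and 3. For a given law of $\xi_t$, put
$$
\mathfrak R_{N,T}(\zeta)=\inf_{\hat\chi}\ \sup_{\theta\in\Theta(\zeta)}\operatorname{Reg}(\hat\chi,\theta).
$$
The benchmark is least squares with the true loadings, $\hat\chi^{LS}_t=P_\Lambda y_t$. The classical inefficiency bound takes the following form.

**Proposition 1.** *Under Assumptions 1–3, $\sup_{\theta\in\Theta(\zeta)}\operatorname{Reg}(\hat\chi^{LS},\theta)\to md$.*

**Remark 3.1.** The final estimator of He et al. (2024a) is $P_{\widehat\Lambda}y_t$. Their conditions imply $T/N\to\infty$, and their Theorems 3.2 and 3.3 give $\|P_{\widehat\Lambda}-P_\Lambda\|=O_p(N^{-1}+T^{-1/2})$. Hence $T^{-1}\sum_t\|P_{\widehat\Lambda}y_t-\hat\chi_t^{LS}\|^2=o_p(1)$. In this sense their estimator is equivalent to the benchmark. Their separation condition places them in case (a) below.

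Recall that
$$
r_a=\min(k,m),\qquad r_b=\min(2k,m),\qquad r_c=m-(m-2k)_+^2/m .
$$

**Theorem 3.1 (lower bounds).** *Under Assumptions 1–3, for every law of $\xi_t$ and every sequence $T=T_N\ge1$:*

*(a) $\liminf\mathfrak R_{N,T}(\zeta)\ge dr_a$, even if the memberships are revealed;*

*(b) if $\sqrt N\zeta\to0$, then $\liminf\mathfrak R_{N,T}(\zeta)\ge dr_b$;*

*(c) if $N\zeta\to0$, then $\liminf\mathfrak R_{N,T}(\zeta)\ge dr_c$.*

Each $\Sigma$ used in the proof differs from a multiple of the identity by a bounded matrix of rank at most $2m$. It therefore also satisfies the usual condition $N^{-1}\sum_{i,j}|\Sigma_{ij}|=O(1)$.

**Theorem 3.2 (upper bounds).** *Suppose Assumptions 1–3 hold and $T/N^2\to\infty$. Uniformly over $\theta\in\Theta(\zeta)$ and over the law of $\xi_t$:*

*(a) if $\sqrt N\zeta\to\infty$, or if the true groups are used as cells, then $\operatorname{Reg}(\hat\chi^a,\theta)\le dr_a+o(1)$;*

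*(b) if $N\zeta\to\infty$, then $\operatorname{Reg}(\hat\chi^b,\theta)\le dr_b+o(1)$;*

*(c) for every $\zeta\ge0$, $\operatorname{Reg}(\hat\chi^c,\theta)\le dr_c+o(1)$.*

*In cases (a) and (b), the regret is also at most $\operatorname{Reg}(\hat\chi^{LS},\theta)+o(1)$.*

The last statement says that in these two cases the worst-case gain is not paid for at any other parameter value. The two theorems together give the exact limit.

**Theorem 3.3.** *Under Assumptions 1–3 and $T/N^2\to\infty$,*
$$
\lim\mathfrak R_{N,T}(\zeta)=(\sqrt{c_1}-\sqrt{c_2})^2\times
\begin{cases}
\min(K-m,\,m), & \zeta\gg N^{-1/2},\\
\min\{2(K-m),\,m\}, & N^{-1}\ll\zeta\ll N^{-1/2},\\
m-(3m-2K)_+^2/m, & \zeta\ll N^{-1}.
\end{cases}
$$

When $K=m$, the oracle is matched uniformly over all $\Sigma$ allowed by Assumption 2. When $K\ge2m$, even revealed memberships do not lower the worst case of least squares. For $m<K<2m$, having to learn the memberships is free in the first regime and has a strictly positive cost in the other two.

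**Remark 3.2.** In the middle regime, $K$-means misclassifies only $o(N)$ units; see Appendix B.3. In the lower bound, the number of units whose membership differs between the two models can grow arbitrarily slowly. When $k\le m/2$, these few units cost as much as all the unknown group centres.

The last result explains the condition on $T$.

**Proposition 2.** *Suppose Assumptions 1–3 hold and $(f_t,\epsilon_t)$ is Gaussian. If $T=o(N^2)$, then $\liminf\mathfrak R_{N,T}(\zeta)\ge md$.*

The scale $N^2$ is the dimension times the signal-to-noise ratio. It is familiar for plug-in beamformers whose training data contain the signal (Feldman and Griffiths, 1994), and we claim no novelty for it.

## 4. Examples

The table gives the limits in Theorem 3.3 and Proposition 1, divided by $d$. The entries are exact values, not simulation results.

| $(m,K)$ | $r_a$ | $r_b$ | $r_c$ | Least squares |
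|---|---|---|---|---|
| $(2,2)$ | 0 | 0 | 0 | 2 |
| $(2,3)$ | 1 | 2 | 2 | 2 |
| $(2,4)$ | 2 | 2 | 2 | 2 |
| $(4,5)$ | 1 | 2 | 3 | 4 |
| $(4,6)$ | 2 | 4 | 4 | 4 |

The first three pairs occur in the simulations of He et al. (2024a), and $(4,6)$ is the pair they select for U.S. macroeconomic data. For $(4,6)$, half of the worst-case regret can be removed in long panels when $\zeta\gg N^{-1/2}$, and none when $\zeta\ll N^{-1/2}$. The pair $(4,5)$ shows that all four values can differ. The panels in that paper have $T<N^2$, so the table does not predict gains at their sample sizes.

## 5. Discussion

Equality of loadings within groups can substitute for a model of the error covariance, and Theorem 3.3 measures the extent to which it does so in the worst case. The upper bounds use exact equality within groups, known $m$ and $K$, serial independence and long panels. We have not determined the limit in the boundary cases $\zeta\asymp N^{-1/2}$, $\zeta\asymp N^{-1}$ and $T\asymp N^2$. We also leave open whether one estimator can attain all three limits without knowing the regime.

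## Appendix A: Auxiliary lemmas

Put $s=\sqrt{c_1c_2}$, so that $2s+d=c_1+c_2$. Asymptotic statements are understood for large $N$.

**Lemma A.1.** *Under Assumptions 1–2 and $T/N^2\to\infty$, with probability at least $1-Ce^{-N/C}$,*
$$
(1-\delta)\Gamma\preceq\widehat\Gamma\preceq(1+\delta)\Gamma,\qquad \delta=C\kappa N^{-1/2}. \tag{A.1}
$$

**Lemma A.2.** *Let $\theta\in\Theta(\zeta)$. Let $\widehat\Gamma$ be any symmetric matrix satisfying (A.1) for some sequence $\kappa\to0$ with $\kappa\ge N^{-1/2}$. Then:*

*(i) The loading space has a unique basis $U$ with $\widehat U^\top U=I_m$. It satisfies $\|U-\widehat U\|_F\le C/N$, and its distinct rows are at least $\zeta/(C\sqrt N)$ apart.*

*(ii) The matrix $\Phi=\widehat WU\widehat D$ satisfies $\|\Phi\|\le\sqrt d+C\kappa$.*

*(iii) For every $N\times m$ matrix $G$ with $\widehat U^\top G=0$,*
$$
\|(\widehat U\widehat U^\top+\widehat UG^\top\widehat W-H)\Gamma^{1/2}\|_F=\{1+O(\kappa)\}\|G-\Phi\|_F+O(\kappa).
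$$
*Moreover, $\operatorname{Reg}(\hat\chi^{LS},\theta)=\|\Phi\|_F^2+O(\kappa)$.*

**Lemma A.3.** *Let $A$ be any $N\times m$ matrix. Every $X$ with $\|X\|\le1$ and $\operatorname{rank}(X-A)\le k$ satisfies*
$$
\|X-\Psi(A)\|_F^2\le m-(m-2k)_+^2/m .
$$

No bound on $\|A\|$ is assumed. This matters because $\Phi(\mathcal B)$ can diverge.

**Lemma A.4.** *Fix $d'\in(0,d)$ and a finite set $\Omega$, and put $a=(sd'/N)^{1/2}$. Let $X$ and $E_\omega$, $\omega\in\Omega$, be $N\times m$ matrices with*
$$
X^\top X/N\to V,\qquad \|E_\omega\|\le1+o(1),\qquad X^\top E_\omega=o(\sqrt N).
$$
*Suppose each $X_\omega=X+aE_\omega V^{-1/2}$ satisfies Assumption 3 with separation $2\zeta$. Let $\bar E$ be the average of the $E_\omega$. Then, for every $T$ and every law of $\xi_t$,*
$$
\mathfrak R_{N,T}(\zeta)\ge\frac{d'}{|\Omega|}\sum_{\omega}\|E_\omega-\bar E\|_F^2-o(1).
$$
*The bound uses only models whose groups are those of the $X_\omega$.*

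## Appendix B: Proof of the main results

We use the following configuration repeatedly. For $q\ge m$, choose distinct $\mu_1,\dots,\mu_q\in\mathbb R^m$ with $q^{-1}\sum_l\mu_l\mu_l^\top=V$. They are obtained by applying a linear map to any $q$ distinct spanning vectors. Split the units into $q$ parts of sizes $N/q+O(1)$, and let $X^{(q)}$ have row $\mu_l$ on part $l$. Then $X^{(q)\top}X^{(q)}/N\to V$. Multiplying $X^{(K)}$ on the right by a suitable matrix $I+o(1)$ gives an admissible $\Lambda$, so $\Theta(\zeta)$ is nonempty.

### B.1 Proof of Proposition 1

Lemma A.2 with $\widehat\Gamma=\Gamma$ and $\kappa=N^{-1/2}$ gives the upper bound $md+o(1)$.

For the lower bound, fix an admissible $\Lambda$ and an orthonormal basis $Q$ of its column space. For $G$ with $Q^\top G=0$ and $G^\top G=dI_m$, put
$$
\Sigma(G)=(\sqrt s\,I+QG^\top)(\sqrt s\,I+QG^\top)^\top. \tag{B.1}
$$
In a suitable orthonormal basis, this is a direct sum of $sI$ and $m$ copies of
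$$
\begin{pmatrix}s+d&\sqrt{sd}\\ \sqrt{sd}&s\end{pmatrix}.
$$
Each copy has trace $c_1+c_2$ and determinant $c_1c_2$. So the eigenvalues of $\Sigma(G)$ are $c_1$, $c_2$ and $s$, and it is admissible.

Least squares has mean squared error $\operatorname{tr}\{Q^\top\Sigma(G) Q\}=m(s+d)$. The rule $Q(Q-s^{-1/2}G)^\top y_t$ has mean squared error $ms$, and the oracle does at least as well. Hence the regret of least squares is at least $md$. ∎

### B.2 Proof of Theorem 3.1

There is nothing to prove if $k=0$, so let $k\ge1$. In each case we apply Lemma A.4 and then let $d'\uparrow d$.

*(a) Moving the centres.* Take $X=X^{(K)}$. The vectors that are constant on its parts and orthogonal to its columns form a space of dimension $k$. Choose orthonormal $h_1,\dots,h_{r_a}$ in this space and put
$$
E_\pm=\pm\sum_{j\le r_a}h_je_j^\top .
$$
The rows of $X_\pm$ differ from those of $X$ by $O(1/N)$, so both matrices have the same groups as $X$ and satisfy the separation condition. Since $\bar E=0$ and $\|E_\pm\|_F^2=r_a$, the bound follows. Revealing the memberships does not help, because the two models share them.

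*(b) Also moving a few units.* Choose $\eta$ with $\max(\zeta,N^{-1})\ll\eta\ll N^{-1/2}$. Put $r=\min(k,m)$ and $r'=\min(k,m-r)$, so that $r+r'=r_b$. Fix distinct $\nu_0,\dots,\nu_k\in\mathbb R^m$ with $\nu_0=0$ and $\nu_j=e_j$ for $1\le j\le r$.

Start from $X^{(m)}$ and split its first part into nearly equal groups $\mathcal G_0,\dots,\mathcal G_k$. Give $\mathcal G_j$ the row $\mu_1+\eta V^{-1/2}\nu_j$, and call the resulting matrix $X_-$.

Let $n=\lfloor4a^2/\eta^2\rfloor$. Then $n\to\infty$ and $n=o(N)$. Choose disjoint sets $I_1,\dots,I_r\subset\mathcal G_0$ of size $n$. We construct $X_+$ from $X_-$ in two steps.

1. Move the units of $I_j$ to $\mathcal G_j$, changing their rows accordingly.
2. Add $2a\sum_{j\le r'}h_je_{r+j}^\top V^{-1/2}$. Here the $h_j$ are orthonormal, supported on the first part, constant on the new groups, and have zero sum. Such vectors exist because $r'\le k$.

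Both $X_+$ and $X_-$ have $K$ groups, of sizes at least $\{1-o(1)\}N/\{m(k+1)\}\ge\tau N$. Step 2 moves each row by $O(1/N)=o(\eta)$, so both separations are at least $\eta/C\ge2\zeta$.

With $X=(X_++X_-)/2$, we have $X_\pm=X+aE_\pm V^{-1/2}$, where
$$
E_\pm=\pm\Big(\frac{\eta}{2a}\sum_{j\le r}\mathbf 1_{I_j}e_j^\top+\sum_{j\le r'}h_je_{r+j}^\top\Big).
$$
The $r_b$ nonzero columns of $E_\pm$ are asymptotically orthonormal. Indeed, $\eta\sqrt n/(2a)\to1$ and $n^{-1/2}\mathbf 1_{I_j}^\top h_l=O(\sqrt{n/N})$.

Furthermore, $X-X^{(m)}=o(\sqrt N)$, $X^{(m)\top}h_j=0$ and $n^{-1/2}X^{(m)\top}\mathbf 1_{I_j}=O(\sqrt n)$. Hence $X^\top X/N\to V$ and $X^\top E_\pm=o(\sqrt N)$. Lemma A.4 applies with $\bar E=0$ and $\|E_\pm\|_F^2\to r_b$.

*(c) Regrouping whole sets of units.* If $2k\ge m$, then $r_c=r_b$ and (b) applies. Let $2k<m$.

Take $X^{(m)}$ with a first part whose size is divisible by $m+1$, and split that part into $m+1$ equal pieces. Consider the vectors that are supported on the first part, constant on pieces and of zero sum. They form an $m$-dimensional space. Let $F$ be an orthonormal basis of it.

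Let $\Omega$ be the set of partitions of the pieces into $k+1$ nonempty classes. For $\omega\in\Omega$, the vectors in the span of $F$ that are constant on classes form a $k$-dimensional subspace. Write its projection as $F\Pi_\omega F^\top$, where $\Pi_\omega$ is a projection of rank $k$ in $\mathbb R^m$. Put
$$
X=X^{(m)}+aFV^{-1/2},\qquad E_\omega=F(2\Pi_\omega-I),
$$
so that $X_\omega=X^{(m)}+2aF\Pi_\omega V^{-1/2}$.

The rows of $F\Pi_\omega$ are constant on classes. For two classes containing $n_1$ and $n_2$ units, the squared distance between their rows is $1/n_1+1/n_2\ge1/N$. So $X_\omega$ has $m+k$ groups and separation at least $1/(CN)\ge2\zeta$. Its groups have sizes at least $N/\{m(m+1)\}-O(1)\ge\tau N$. Also $E_\omega^\top E_\omega=I_m$ and $X^\top E_\omega=O(a)$.

The average of $F\Pi_\omega F^\top$ is invariant under permutations of the pieces, so it is a multiple of $FF^\top$. Its trace is $k$, and therefore the average of $\Pi_\omega$ is $(k/m)I$. Consequently,
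$$
\frac1{|\Omega|}\sum_\omega\|E_\omega-\bar E\|_F^2=m-\|\bar E\|_F^2=m-m(1-2k/m)^2=r_c .\qquad∎
$$

### B.3 Proof of Theorems 3.2 and 3.3

For $t\in\mathcal T_3$, the matrix $\widehat H$ is independent of $y_t$. Hence
$$
\mathbb E\|\hat\chi_t-Hy_t\|^2=\mathbb E\|(\widehat H-H)\Gamma^{1/2}\|_F^2 .
$$
The squared norm on the right never exceeds $CN^3$. By Lemma A.1, the event that (A.1) fails contributes $o(1)$.

From now on assume (A.1). We show that all the inverses exist and that $\|\widehat\Phi-\Phi\|_F^2$ obeys the asserted bounds. It then follows that $\|\widehat H\|=O(1)$, so the safeguard in Step 3 is inactive, and Lemma A.2(iii) completes the proof.

*Cells and blocks.* The $K$-means cost of the cells is $\|(I-P_{\widehat{\mathcal S}})\widehat U\|_F^2$. The true partition has cost at most $\|U-\widehat U\|_F^2\le C/N^2$. Thus $\widehat U^\top P_{\widehat{\mathcal S}}\widehat U=I+O(N^{-2})$, and
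$$
\|\bar U-U\|_F\le C/N. \tag{B.2}
$$
In particular, two units in the same true group have rows of $\bar U$ within $C/N$ of each other, so they are linked. Every block is therefore a union of true groups:
$$
\mathcal B\subset\mathcal S. \tag{B.3}
$$

The matrix $\bar U$ has at most $K$ distinct rows, so its rows in any one block have diameter at most $KN^{-3/4}$. This gives $\|(I-P_{\mathcal B})\widehat U\|_F\le CN^{-1/4}$. Hence $U(\mathcal B)$ exists and there are at least $m$ blocks. A block made of $l$ cells contributes at most $l-1$ dimensions to $\mathcal R$, so $\dim\mathcal R\le k$.

The map $\widehat U^\top$ sends both $\mathcal S$ and $\widehat{\mathcal S}$ onto $\mathbb R^m$. Therefore
$$
\dim(\mathcal S\cap\widehat U^\perp)=\dim(\widehat{\mathcal S}\cap\widehat U^\perp)=k,\qquad \dim\mathcal C\le k. \tag{B.4}
$$

*Misclassified units.* Suppose $N\zeta\to\infty$. We use a standard counting argument (Lei and Rinaldo, 2015). Let $\rho=\zeta/(C\sqrt N)$ be the separation in Lemma A.2(i), and put $J=\{i:\|\bar U_i-U_i\|\ge\rho/2\}$. By (B.2),
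$$
|J|\le C/(N\zeta^2)=o(N).
$$
Outside $J$, units from different groups lie in different cells. Each of the $K$ groups has a member outside $J$, and there are only $K$ cells. So the groups and the cells agree outside $J$, up to their labels.

*Case (a).* Here $J$ is empty or the groups are given, so $\widehat{\mathcal S}=\mathcal S$. The columns of $U-\bar U$ lie in $\mathcal S\cap\widehat U^\perp$, and thus those of $\Phi-\Phi(\widehat{\mathcal S})$ lie in $\mathcal C$. Hence $\Phi-\widehat\Phi_a=P_{\mathcal C}\Phi$. This matrix has rank at most $r_a$, so by Lemma A.2(ii),
$$
\|\Phi-\widehat\Phi_a\|_F^2\le\min\{dr_a+o(1),\ \|\Phi\|_F^2\}.
$$

*Case (b).* By the definition of $\mathcal R$, the matrix $\bar U\widehat D(I-P_{\mathcal R})$ has constant rows on each block. By (B.3), its columns lie in $\mathcal S$. Thus each column $x$ of $(U-\bar U)\widehat D(I-P_{\mathcal R})$ lies in $\mathcal S\cap\widehat U^\perp$. By (B.2), $\|x\|=O(1)$.

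Let $\hat x\in\widehat{\mathcal S}$ take on each cell the value of $x$ on the matching group. Each entry of $x$ is at most $\|x\|/\sqrt{\tau N}$ in absolute value, so
$$
\|x-\hat x\|^2\le4|J|\,\|x\|^2/(\tau N)=o(1).
$$
The vector $\hat x-\bar U\widehat U^\top\hat x$ lies in $\widehat{\mathcal S}\cap\widehat U^\perp$. It is within $o(1)$ of $x$, because $\widehat U^\top x=0$. Since $\|\widehat W\|=O(1)$, we obtain $(I-P_{\mathcal C})\widehat Wx=o(1)$. Therefore
$$
\widehat\Phi_b=(I-P_{\mathcal C})\Phi(I-P_{\mathcal R})+o(1),
$$
and
$$
\|\Phi-\widehat\Phi_b\|_F^2=\|\Phi P_{\mathcal R}\|_F^2+\|P_{\mathcal C}\Phi(I-P_{\mathcal R})\|_F^2+o(1).
$$
Each of the two squared norms is at most $k\|\Phi\|^2$. Their sum is at most $\|\Phi\|_F^2\le m\|\Phi\|^2$. This gives both bounds for case (b).

*Case (c).* By (B.3), the columns of $U-U(\mathcal B)$ lie in $\mathcal S\cap\widehat U^\perp$. By (B.4), $\operatorname{rank}\{\Phi-\Phi(\mathcal B)\}\le k$. Lemma A.2(ii) gives $\|\Phi\|\le\varrho$. Apply Lemma A.3 with $X=\Phi/\varrho$ and $A=\Phi(\mathcal B)/\varrho$ to obtain
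$$
\|\Phi-\widehat\Phi_c\|_F^2\le\varrho^2r_c=dr_c+o(1).
$$

In all three cases the columns of $\widehat\Phi$ lie in the range of $\widehat W$, so $\widehat U^\top\widehat\Phi=0$, as Lemma A.2(iii) requires. This proves Theorem 3.2. Theorem 3.3 follows on combining it with Theorem 3.1. ∎

### B.4 Proof of Proposition 2

Fix an admissible $\Lambda$ and write $\Lambda\Lambda^\top=\sum_{j\le m}Nv_jq_jq_j^\top$, where $Q=(q_1,\dots,q_m)$ is orthonormal. Put $n=\lfloor(N-m)/m\rfloor$. Choose $N\times n$ matrices $F_1,\dots,F_m$ such that $(Q,F_1,\dots,F_m)$ has orthonormal columns. Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $\{-1,1\}^n$, and use (B.1) with
$$
G=\sqrt{d/n}\,(F_1\omega_1,\dots,F_m\omega_m).
$$
By exchangeability of the periods, the Bayes regret equals $\mathbb E\operatorname{tr}\operatorname{Var}(Hy_1\mid y_1,\dots,y_T)$. This does not increase with $T$, so we may assume $N^{3/2}\le T=o(N^2)$.

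The vectors $z_{jt}=s^{-1/2}F_j^\top y_t$ are independent standard normal, whatever the value of $\omega$. Given them, the variables $x_{jt}=q_j^\top y_t$ are independent with laws
$$
\mathcal N\big(\sqrt{d/n}\,\omega_j^\top z_{jt},\ Nv_j+s\big).
$$
The remaining coordinates of $y_t$ are independent noise whose law does not involve $\omega$. The oracle satisfies
$$
q_j^\top Hy_t=\frac{Nv_j}{Nv_j+s}\big(x_{jt}-\sqrt{d/n}\,\omega_j^\top z_{jt}\big).
$$
Let $Z_j$ be the $T\times n$ matrix with rows $z_{jt}$. By (2.1), the regret is at least $1-o(1)$ times the total risk of estimating the vectors $\sqrt{d/n}\,Z_j\omega_j$ under the loss $T^{-1}\|\cdot\|^2$. Projecting on the columns of $Z_j$, we may take the estimates to be $\sqrt{d/n}\,Z_j\hat\omega_j$.

Since $T/n\to\infty$, with probability tending to one $Z_j^\top Z_j/T=I+o(1)$ for all $j$. Condition on such $Z_j$. The loss is then at least $\{1-o(1)\}(d/n)\sum_j\|\hat\omega_j-\omega_j\|^2$.

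We finish with Assouad's argument. Flipping one coordinate of $\omega$ changes the conditional law by a Kullback–Leibler divergence $O(T/N^2)=o(1)$. If $p_+$ and $p_-$ are the two densities, then every estimate $w$ of that coordinate satisfies
$$
\tfrac12\int\{(w-1)^2p_++(w+1)^2p_-\}\ge\int\min(p_+,p_-)=1-o(1).
$$
Summing over the $mn$ coordinates gives the bound $md-o(1)$. ∎

## Appendix C: Additional proofs

### C.1 Proof of Lemma A.1

Let $\gamma_1\ge\dots\ge\gamma_N$ be the eigenvalues of $\Gamma$. The first $m$ are of order $N$, and the others lie in $[c_2,c_1]$. Let $P$ project on the leading $m$ eigenvectors, and let $g\sim\mathcal N(0,I_N)$.

The vector $\Gamma^{-1/2}(y_t-y_{t'})$ is spherically symmetric. So $\mathbf K=\mathbb E\widehat{\mathbf K}$ has the eigenvectors of $\Gamma$, with eigenvalues $\mathbb E(\gamma_jg_j^2/\sum_i\gamma_ig_i^2)$. For $j\le m$, these are at least $\gamma_j(\mathbb E|g_j|)^2/\operatorname{tr}\Gamma\ge1/C$, by Cauchy–Schwarz. For $j>m$, they are at most $c_1/(c_2N)$.

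Let $n=|\mathcal T_1|\ge N^2$. Writing the U-statistic as an average over pairings gives $\mathbb E\|\widehat{\mathbf K}-\mathbf K\|_F^2\le1/\lfloor n/2\rfloor$. Changing one observation changes this norm by at most $4/n$. The bounded differences inequality and the Davis–Kahan theorem give $\|\widetilde P-P\|\le CN^{-1/2}$ with probability at least $1-e^{-N/8}$.

On that event, the quadratic forms of $I+N\widetilde P$, $I+NP$ and $\Gamma$ agree up to constant factors. Hence
$$
M=\Gamma^{1/2}(I+N\widetilde P)^{-1}\Gamma^{1/2}
$$
has eigenvalues in $[1/C,C]$.

Condition on the first fold. Each $y_t$ is a positive multiple of an $\mathcal N(0,\Gamma)$ vector, and the multiplier cancels in (2.2). So $\Gamma^{-1/2}\widehat\Gamma\Gamma^{-1/2}$ is proportional to the sample second-moment matrix of i.i.d. copies of $v=\sqrt N g/(g^\top Mg)^{1/2}$. The one-dimensional marginals of $v$ have bounded sub-Gaussian norm, by comparison with $\sqrt Ng/\|g\|$. For $n'\ge N$ independent copies of such a vector, the sample second-moment matrix is within $C\sqrt{N/n'}$ of its mean with probability at least $1-2e^{-N/C}$ (Vershynin, 2012, Remark 5.40).

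In an eigenbasis of $M$, the matrix $\mathbb Evv^\top$ is diagonal, with entries $b_i=N\,\mathbb E(g_i^2/g^\top Mg)\in[1/C,C]$. Exchanging $g_i$ and $g_j$ changes $g^\top Mg$ by at most $C(g_i^2+g_j^2)$. Therefore
$$
|b_i-b_j|\le CN\,\mathbb E\frac{g_i^2(g_i^2+g_j^2)}{\|g\|^4}\le\frac CN .
$$
Thus $\Gamma^{-1/2}\widehat\Gamma\Gamma^{-1/2}$ is a scalar multiple of $I+O(\sqrt{N/T}+1/N)=I+O(\kappa N^{-1/2})$. Since $\|\Gamma\|=N\|V\|+O(1)$ and $\|\widehat\Gamma\|=N\|V\|$, the scalar is $1+O(\kappa N^{-1/2})$. ∎

### C.2 Proof of Lemma A.2

Use an orthonormal basis whose first $m$ vectors are the columns of $\widehat U$. Then $\widehat\Gamma=\operatorname{diag}(\widehat D,\widehat S)$. By (A.1), the eigenvalues of $\widehat D/N$ and of $\widehat S$ lie in $[1/C,C]$, and
$$
\Gamma_{11}=\widehat D+O(N\delta),\qquad \Gamma_{21}=O(\sqrt N\delta)=O(\kappa),\qquad \Gamma_{22}=\widehat S+O(\delta).
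$$

(i) Let $L_1$ and $L_2$ be the two row blocks of $\Lambda$. Then $L_1L_1^\top=\Gamma_{11}-\Sigma_{11}=\widehat D+O(N\delta+1)$, so the singular values of $L_1$ are of order $\sqrt N$. The required basis is $U=\Lambda L_1^{-1}$, which gives the separation of its rows. Its blocks are $I_m$ and
$$
\Delta=L_2L_1^{-1}=(\Gamma_{21}-\Sigma_{21})(L_1L_1^\top)^{-1}=O(1/N).
$$

(ii) The same relations give
$$
\Delta\widehat D=-\Sigma_{21}+O(\kappa),\qquad L_2L_2^\top=O(1/N),\qquad \widehat S=\Sigma_{22}+O(\kappa). \tag{C.1}
$$
The upper block of $\Phi$ is zero, and its lower block is $\widehat S^{-1/2}\Delta\widehat D=-\Sigma_{22}^{-1/2}\Sigma_{21}+O(\kappa)$.

Put $M=(\Sigma^{-1})_{11}$. Assumption 2 implies $\Sigma+s^2\Sigma^{-1}\preceq(c_1+c_2)I$. Hence
$$
\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}=\Sigma_{11}-M^{-1}\preceq(c_1+c_2)I-(s^2M+M^{-1})\preceq(c_1+c_2-2s)I=dI .
$$

(iii) Let $\widetilde H=\widehat U\widehat U^\top+\widehat U\Phi^\top\widehat W$. Its first block row is $(I,\ \widehat D\Delta^\top\widehat S^{-1})$ and its second is zero. Since $H\Gamma=\Lambda\Lambda^\top=\Gamma-\Sigma$, (C.1) yields
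$$
(H-\widetilde H)\Gamma=
\begin{pmatrix}
-\Sigma_{11}-\widehat D\Delta^\top\widehat S^{-1}\Gamma_{21}&-\Sigma_{12}-\widehat D\Delta^\top\widehat S^{-1}\Gamma_{22}\\
\Gamma_{21}-\Sigma_{21}&L_2L_2^\top
\end{pmatrix}
=\begin{pmatrix}O(1)&O(\kappa)\\O(1)&O(1/N)\end{pmatrix}.
$$
Multiplying on the right by $\widehat\Gamma^{-1/2}$ scales the first block column by $O(N^{-1/2})$. Also $\|\widehat\Gamma^{1/2}\Gamma^{-1/2}\|\le2$ and $\operatorname{rank}(H-\widetilde H)\le2m$. Hence $\|(H-\widetilde H)\Gamma^{1/2}\|_F=O(\kappa)$.

Next, $\widehat W\widehat\Gamma\widehat W=I-\widehat U\widehat U^\top$ and $\widehat U^\top(G-\Phi)=0$. So (A.1) gives
$$
\|\widehat U(G-\Phi)^\top\widehat W\Gamma^{1/2}\|_F=\{1+O(\delta)\}\|G-\Phi\|_F .
$$
The first claim follows from the triangle inequality. For the second, take $G=0$ and note that $P_\Lambda-\widehat U\widehat U^\top$ is $O(1/N)$ by (i), has rank at most $2m$, and is multiplied by $\Gamma^{1/2}=O(\sqrt N)$. ∎

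### C.3 Proof of Lemma A.3

If $2k\ge m$, then $\alpha=0$ and $\Psi(A)=0$, and the claim reduces to $\|X\|_F^2\le m$. Suppose $2k<m$ and put $\beta=\alpha(2-\alpha)\in(0,1]$. Equation (2.3) reads
$$
p(x):=x^2-(\sigma+\sigma^{-1})x+\beta=0 .
$$
We have $p(0)>0$, $p(\sigma)=\beta-1\le0$ and $p(\alpha)=\alpha(2-\sigma-\sigma^{-1})\le0$. Hence $0<\psi(\sigma)\le\min(\sigma,\alpha)$.

Put $b(\sigma)=\psi(\sigma)/\sigma$, with $b(0)=\beta$. Then $b(\sigma)(1+\sigma^2)=\beta+\psi(\sigma)^2$ for all $\sigma\ge0$. Let $B=b\{(A^\top A)^{1/2}\}$ and $Z=\Psi(A)=AB$. The matrix $B$ commutes with $A^\top A$, and
$$
0\prec B\preceq I,\qquad Z^\top Z\preceq\alpha^2I,\qquad B(I+A^\top A)=\beta I+Z^\top Z. \tag{C.2}
$$
Define the positive semidefinite matrices
$$
D=I-X^\top X,\qquad M=(X+A)^\top(X+A)+2D,\qquad Y=B^{1/2}MB^{1/2}+2(\alpha^2I-Z^\top Z).
$$
Since $M=I+A^\top A+A^\top X+X^\top A+D$, (C.2) gives
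$$
\operatorname{tr}(BM)=m\beta+\|Z\|_F^2+2\operatorname{tr}(Z^\top X)+\operatorname{tr}(BD).
$$
Using $\|X\|_F^2=m-\operatorname{tr}D$ and $1+\beta+2\alpha^2=(1+\alpha)^2$, we obtain
$$
\|X-Z\|_F^2=m(1+\alpha)^2-\operatorname{tr}Y-\operatorname{tr}\{(I-B)D\}\le m(1+\alpha)^2-\operatorname{tr}Y. \tag{C.3}
$$

Now let $z$ be such that $x=B^{1/2}z$ lies in the kernel of $X-A$. These $z$ form a subspace of dimension at least $m-k$. For them, $Xx=Ax$, and so
$$
x^\top Mx=2x^\top(I+A^\top A)x=2\beta\|z\|^2+2\|Zz\|^2 .
$$
It follows that $z^\top Yz=2(\beta+\alpha^2)\|z\|^2=4\alpha\|z\|^2$. Since $Y\succeq0$, we get $\operatorname{tr}Y\ge4\alpha(m-k)$. Substituting in (C.3), with $\alpha=1-2k/m$, gives
$$
\|X-Z\|_F^2\le m(1-\alpha)^2+4\alpha k=m-(m-2k)^2/m .\qquad∎
$$

### C.4 Proof of Lemma A.4

Normalize the matrices by
$$
\Lambda_*=X(X^\top X/N)^{-1/2}V^{1/2},\qquad \Lambda_\omega=X_\omega(X_\omega^\top X_\omega/N)^{-1/2}V^{1/2}.
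$$
Then $\Lambda_\omega^\top\Lambda_\omega=NV$, and $\Lambda_*=\sqrt NQV^{1/2}$ with $Q^\top Q=I_m$. The normalizing factors are $I+o(1)$, so $\Lambda_\omega$ satisfies Assumption 3 with the groups of $X_\omega$.

The hypotheses give $X_\omega^\top X_\omega/N-X^\top X/N=o(1/N)$. So the two normalizing factors differ by $o(1/N)$, and
$$
\Lambda_\omega=\Lambda_*+a\{E_\omega+o(1)\}V^{-1/2}.
$$
Changing $E_\omega$ by $o(1)$ in this expansion, we may assume that $Q^\top E_\omega=0$ and $\|E_\omega\|\le1$. Then
$$
\Lambda_\omega\Lambda_\omega^\top=\Lambda_*\Lambda_*^\top+\sqrt{sd'}\,(E_\omega Q^\top+QE_\omega^\top)+o(1), \tag{C.4}
$$
where the remainder has bounded rank.

Define
$$
\Gamma=\Lambda_*\Lambda_*^\top+dQQ^\top+sI,\qquad \Sigma_\omega=\Gamma-\Lambda_\omega\Lambda_\omega^\top .
$$
By (C.4) and the singular value decomposition of $E_\omega$, the matrix $\Sigma_\omega$ is within $o(1)$ of a direct sum of $sI$ and blocks
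$$
\begin{pmatrix}s+d&-x\\-x&s\end{pmatrix},\qquad x^2\le sd' .
$$
Each block has trace $c_1+c_2$ and determinant at least $c_1c_2+s(d-d')$. Its eigenvalues therefore lie in a fixed compact subinterval of $(c_2,c_1)$. Hence $(\Lambda_\omega,\Sigma_\omega)\in\Theta(\zeta)$ for large $N$.

In each of these models, $y_t=\xi_t\Gamma^{1/2}O_\omega g_t/\|g_t\|$, where $O_\omega=\Gamma^{-1/2}(\Lambda_\omega,\Sigma_\omega^{1/2})$ has orthonormal rows. By rotation invariance, the law of the panel does not depend on $\omega$.

Let $H_\omega=\Lambda_\omega\Lambda_\omega^\top\Gamma^{-1}$, with average $\bar H$. The mean minimizes average squared distance, so (2.1) gives, for every estimator,
$$
\frac1{|\Omega|}\sum_\omega\operatorname{Reg}\{\hat\chi,(\Lambda_\omega,\Sigma_\omega)\}\ge\frac1{|\Omega|}\sum_\omega\|(H_\omega-\bar H)\Gamma^{1/2}\|_F^2 .
$$
Finally, $\Gamma^{-1/2}(I-QQ^\top)=s^{-1/2}(I-QQ^\top)$. By (C.4),
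$$
(H_\omega-\bar H)\Gamma^{1/2}(I-QQ^\top)=\sqrt{d'}\,Q(E_\omega-\bar E)^\top+o(1),
$$
again with a remainder of bounded rank. Taking Frobenius norms proves the lemma. ∎

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.* 40.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Bai, J. and Li, K. (2012). Statistical analysis of factor models of high dimension. *Ann. Statist.* 40.

Bai, J. and Liao, Y. (2013). Statistical inferences using large estimated covariances for panel data and factor models. arXiv:1307.2662.

Barigozzi, M., Fresoli, D. and Ruiz, E. (2026). Mean square errors of factors extracted using principal components, linear projections, and Kalman filter. arXiv:2601.04087.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

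Chen, B., Han, Y., Ji, T. and Xu, K. (2026). Estimation and inference for matrix factor models with unknown loading groups. arXiv:2612.15700.

Breitung, J. and Tenhofen, J. (2011). GLS estimation of dynamic factor models. *J. Amer. Statist. Assoc.* 106.

Choi, I. (2012). Efficient estimation of factor models. *Econometric Theory* 28.

Feldman, D. D. and Griffiths, L. J. (1994). A projection approach for robust adaptive beamforming. *IEEE Trans. Signal Process.* 42.

He, Y., Kong, X., Yu, L. and Zhang, X. (2022). Large-dimensional factor analysis without moment constraints. *J. Bus. Econom. Statist.* 40.

He, Y., Ma, X., Wang, X. and Wang, Y. (2024a). Large-dimensional robust factor analysis with group structure. arXiv:2405.07138.

He, Y., Liu, D., Pan, G. and Wang, Y. (2024b). Penalized principal component analysis for large-dimension factor model with group pursuit. arXiv:2407.19378.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

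Li, Q., Cheng, G., Fan, J. and Wang, Y. (2018). Embracing the blessing of dimensionality in factor models. *J. Amer. Statist. Assoc.* 113.

Micchelli, C. A. and Rivlin, T. J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum.

Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. *Proc. Fifth Berkeley Symp.* 1.

Rao, C. R. (1985). The inefficiency of least squares: extensions of the Kantorovich inequality. *Linear Algebra Appl.* 70.

Shisha, O. and Mond, B. (1967). Bounds on differences of means. In *Inequalities*. Academic Press.

Tsai, H. and Tsay, R. S. (2010). Constrained factor models. *J. Amer. Statist. Assoc.* 105.

Tu and Wang (2023). Work on latent groups in factor loadings, as cited in He et al. (2024a, 2024b).

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15.

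Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.
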